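\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{\mathcal H^{n-1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Tissue Shape and Drug Dosage: an Isoperimetric Inequality for a Reaction-Diffusion System with Boundary Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
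We consider the chemotherapy model of Morgan, Tang and Yin, in which a drug enters a tissue through its surface, and ask which tissue of a given volume is the hardest to treat. For a drug with constant diffusivity and linear clearance, injected at a constant rate, we prove that the lowest steady concentration is smallest for the ball, and only for the ball. This holds among all bounded $C^2$ domains of that volume, in every dimension $n\ge2$, with no restriction on convexity, topology or size. The corresponding statement for the highest concentration is false. The proof rests on a sharp lower bound for the measure of the set on which a supersolution of $\Delta u=u$ has small gradient. When the drug is potent enough and the safety switch of the model eventually stays open, we deduce an explicit injection rate above which the tumor dies out in every tissue of the given volume. Below this rate, a tumor with small motility and weak competition survives in the ball.
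\end{abstract}

\section{Introduction}\label{sec1}

A drug applied to the surface of a tissue is cleared while it diffuses inward, and a tumor can survive wherever too little of it arrives. The dose needed for a cure therefore depends on the geometry of the tissue. The ODE model of De Pillis and Radunskaya \cite{DR03} for normal, tumor and immune cells under chemotherapy does not see this effect. Diffusion was added by Ansarizadeh, Singh and Richards \cite{ASR17} in one space dimension, and the resulting system was analyzed by Yin \cite{Yin22} in any dimension. In these models the drug is supplied in the interior.

\medskip
Morgan, Tang and Yin \cite{MTY24} moved the injection to the surface $S$ of the tissue $\Omega\subset\R^n$. Their control is the drug flux $v$ through $S$, and its cost is the peak rate $\|v\|_{L^\infty}$. They studied well-posedness, long-time behavior and optimal control in a fixed tissue. Once the dose is a flux, measured by its peak, a new question arises: \emph{among all tissues of a given volume, which one needs the highest injection rate?}

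If the drug has diffusivity $d>0$ and clearance rate $k>0$, a constant flux $v$ produces the steady concentration $vW_\Omega$, where
\begin{equation}\label{W}
d\Delta W_\Omega=kW_\Omega\quad\text{in }\Omega,\qquad d\,\partial_\nu W_\Omega=1\quad\text{on }S,
\end{equation}
and $\nu$ is the outward unit normal. The mean of $W_\Omega$ equals $|S|/(k|\Omega|)$, which is smallest for the ball by the isoperimetric inequality. A slowly moving tumor, however, responds to the \emph{minimum} of $W_\Omega$.

\medskip
When the boundary concentration is prescribed, comparison with the ball follows from symmetrization \cite{Tal76} and is classical in reactor theory \cite{BSS84}. With a prescribed flux, the level sets meet the boundary and that argument breaks down. Bandle and Wagner \cite{BW15} bounded the energy of such problems by harmonic transplantation. Celentano, Nitsch and Trombetti \cite{CNT25} obtained comparison results for the Poisson equation with inhomogeneous Neumann data, under an additional normalization on the boundary. Neither result bounds $\min W_\Omega$ by its value for the ball. There is also reason for caution. If the flux is proportional to the solution, one is led to Bareket's conjecture for the Robin eigenvalue with negative parameter, which Freitas and Krej\v ci\v r\'ik \cite{FK15} disproved by means of spherical shells.

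\medskip
The closest work concerns the torsion equation $-\Delta u=1$ with a positive Robin parameter. Pointwise comparison with the ball was proved in the plane by Alvino, Nitsch and Trombetti \cite{ANT23}, and recently in all dimensions by Li, Wang and Yang \cite{LWY26} and by Tang and Wang \cite{TW26}. The last two papers replace the solution by an envelope defined on $\R^n$, and combine the Brunn--Minkowski inequality with a contact argument of Alexandrov--Bakelman--Pucci type, as in Cabr\'e's proof of the isoperimetric inequality \cite{Cab08}. For \eqref{W}, a pointwise comparison of rearrangements is false (Proposition \ref{prop:shell}).

\medskip
In this paper we show that the comparison nevertheless holds at the minimum. If $\Omega$ is a bounded $C^2$ domain and $B_R$ is a ball of the same volume, then
\begin{equation}\label{intro}
\min W_\Omega\ \ge\ \min W_{B_R},
\end{equation}
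with equality only if $\Omega$ is a ball (Theorem \ref{thm:main}). To our knowledge this is new even for convex planar domains. It implies the classical isoperimetric inequality as $k\to0$. It also says that the expected boundary local time of reflected Brownian motion, at an independent exponential time, is least when the motion starts from the center of a ball. For the chemotherapy system, under hypothesis \eqref{H4} below, it gives the sharp injection rate that eliminates the tumor whatever the shape of the tissue, the motility of the cells, and the pressure that the other cells exert on the tumor (Theorem \ref{thm:dose}).

\medskip
From \cite{LWY26,TW26} we take the use of an envelope and the pairing of contact sets with the Brunn--Minkowski inequality. In those papers the Laplacian is constant and the solution on the ball is a paraboloid, so paraboloids of a single opening give a sharp bound for the Jacobian. In \eqref{W} the Laplacian is the unknown itself, and the Hessian on the ball is not a multiple of the identity. We therefore slide a one-parameter family of surfaces whose opening solves an ordinary differential equation. Each surface gives a lower bound for the area of a hypersurface in $\Omega$. The surfaces are bent so that these hypersurfaces are disjoint, and the coarea formula adds up the bounds.

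\medskip
Section \ref{sec2} describes the model. The comparison surfaces are built in subsection \ref{sec2.1}, and \eqref{intro} is proved in subsection \ref{sec2.2}. Section \ref{sec3} contains the consequences for drug exposure and tumor elimination, and Section \ref{sec4} some closing remarks. A symmetrization lemma is proved in the Appendix.

\section{The Mathematical Model and Its Drug Profile}\label{sec2}

Let $N,T,I,U$ be the concentrations of normal cells, tumor cells, immune cells and drug. We consider the system of \cite{MTY24} with constant growth rates and constant drug parameters:
\begin{equation}\label{sys}
\left\{
\begin{aligned}
N_t-\nabla\cdot(d_1\nabla N)&=r_1N(1-b_1N)-c_4TN-a_3(1-e^{-U})N,\\
T_t-\nabla\cdot(d_2\nabla T)&=r_2T(1-b_2T)-c_2IT-c_3TN-a_2(1-e^{-U})T,\\
I_t-\nabla\cdot(d_3\nabla I)&=r_3I(1-b_3I)+s+\frac{\rho IT}{\alpha+T}-c_1IT-k_1I-a_1(1-e^{-U})I,\\
U_t-d\Delta U&=-kU
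\end{aligned}
\right.
\end{equation}
in $\Omega\times(0,\infty)$, with initial data $(N_0,T_0,I_0,U_0)$ and boundary conditions
\begin{equation}\label{bc}
\partial_\nu N=\partial_\nu T=\partial_\nu I=0,\qquad d\,\partial_\nu U=v(x,t)H(N-a_0)\quad\text{on }S\times(0,\infty).
\end{equation}
The factor $H(N-a_0)$ is a safety switch, which stops the injection where the normal cells fall below the level $a_0$. We make the following standing assumptions.

\begin{enumerate}[label=(\textbf{H\arabic*}),ref=\textbf{H\arabic*}]
\item\label{H1} $\Omega\subset\R^n$, $n\ge2$, is a bounded domain with $C^2$ boundary $S$, and $R$ is defined by $|B_R|=|\Omega|$.
\item\label{H2} The motilities $d_1(x,t,N)$, $d_2(x,t,T)$, $d_3(x,t,I)$ are measurable, lie between two positive constants, and are $C^1$ in the last variable, uniformly in $(x,t)$. The parameters $d,k,k_1,\alpha,\rho,a_i,b_i,c_i,r_i$ are positive constants.
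\item\label{H3} The functions $s(x,t)$, $v(x,t)$ and the initial data are nonnegative and bounded. The function $H\in C^1(\R)$ is nondecreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[\delta,\infty)$ for some $\delta>0$.
\end{enumerate}

By a solution of \eqref{sys}--\eqref{bc} we mean a nonnegative global weak solution that is bounded uniformly in time. For its existence see \cite[Theorem 2.3 and Proposition 2.4]{MTY24}. We do not use uniqueness.

By elliptic regularity, the solution of \eqref{W} belongs to $C^\infty(\Omega)\cap C^1(\overline\Omega)$. Its minimum
\[
m(\Omega):=\min_{\overline\Omega}W_\Omega
\]
is attained only at interior points, because $\partial_\nu W_\Omega>0$, and is positive by the strong maximum principle. To describe the radial solution, put
\[
\Phi(\tau)=\sum_{j\ge0}\frac{\tau^j}{j!\;n(n+2)\cdots(n+2j-2)},\qquad \phi(r)=\Phi(r^2/2).
\]
Then
\begin{equation}\label{Phi}
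2\tau\Phi''+n\Phi'=\Phi,\qquad\Phi(0)=1,
\end{equation}
so $\phi(|x|)$ solves $\Delta u=u$ in $\R^n$. For $n=2$, $\phi$ is the modified Bessel function of order zero, and for $n=3$, $\phi(r)=\sinh r/r$. The derivative $\phi'$ is an increasing bijection of $[0,\infty)$, and
\begin{equation}\label{mball}
m(B_R)=\frac{1}{\sqrt{dk}\;\phi'\big(R\sqrt{k/d}\,\big)}.
\end{equation}
Throughout, $y_+=\max\{y,0\}$.

\subsection{A family of comparison surfaces}\label{sec2.1}

We need two standard monotonicity properties of ratios of Bessel functions, and include their short proof. Let
\[
\gamma=\Phi''/\Phi'>0,\qquad \Gamma(\tau)=2\tau\gamma(\tau).
\]

\begin{lemma}\label{lem:gamma}
The function $\gamma$ is decreasing on $[0,\infty)$, and $\tau\Gamma'\ge\Gamma/2$.
\end{lemma}

\begin{proof}
Differentiating \eqref{Phi} gives $2\tau(\gamma'+\gamma^2)+(n+2)\gamma=1$, and hence
\[
2\tau\gamma''+(n+4+4\tau\gamma)\gamma'=-2\gamma^2.
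\]
Thus $\gamma'(0)<0$. At a first zero of $\gamma'$ we would have $\gamma''<0$, which is impossible. So $\gamma'<0$.

The function $f(r)=r\gamma(r^2/2)$ satisfies $f'(0)>0$ and $f'=1-f^2-(n+1)f/r$. At a first zero of $f'$ we would have $f''=(n+1)f/r^2>0$, which is again impossible. Hence $\Gamma/\sqrt\tau$ is increasing.
\end{proof}

Fix $\varrho>0$ and put $\tau_*=\varrho^2/2$. Let $\beta$ solve the linear problem
\begin{equation}\label{beta}
\tau\beta'=\Gamma\beta-\tfrac12(1-\beta)\quad\text{on }(0,\tau_*],\qquad \beta(\tau_*)=\frac1{1+\Gamma(\tau_*)}.
\end{equation}
The right-hand side is negative at $\beta=0$ and positive at $\beta=1$. Since we solve backward from $\tau_*$, it follows that $0<\beta<1$. Define the following functions of $\tau$:
\[
b=\frac{\beta}{1-\beta},\qquad\Lambda=\Gamma b,\qquad\lambda=\big(\Lambda-\tfrac12\big)_+,\qquad\eps=\frac{\lambda^2}2,\qquad q=(1-\beta)\eps.
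\]
By \eqref{beta} and Lemma \ref{lem:gamma},
\begin{equation}\label{bL}
\beta\,\frac{\tau b'}{b}=\Lambda-\frac12,\qquad \beta\tau\Lambda'\ge\Lambda\Big(\Lambda-\frac12+\frac\beta2\Big),\qquad\Lambda(\tau_*)=1.
\end{equation}
In particular $\Lambda'>0$ wherever $\Lambda\ge\frac12$. Therefore
\begin{equation}\label{ranges}
0<\Lambda\le1,\qquad 0\le\eps\le\tfrac18,\qquad 0\le2q\le\lambda\le\Lambda.
\end{equation}
For $h\in\R$ and $0<\tau\le\tau_*$, set
\begin{equation}\label{Xi}
y=\frac{\tau-h}{b\tau},\qquad Y=1+y+\eps y_+^2,\qquad\Xi(h,\tau)=\tau Y.
\end{equation}
The comparison surface with parameter $\tau$ will have slope $\sqrt{2\Xi(h,\tau)}$ at height $h$. The function $\Xi$ is $C^1$ and strictly decreasing in $h$, and $\Xi\ge0$ exactly when $y\ge-1$. Writing
\[
\Xi=\tau+\frac{\tau-h}{b}+\frac{\eps}{b^2\tau}(\tau-h)_+^2
\]
and using \eqref{bL}, we find
\begin{equation}\label{P}
P:=\beta\,\partial_\tau\Xi=1-\big(\Lambda-\tfrac12\big)y+2qy_++\mu y_+^2,\qquad\mu=\beta\tau\eps'-\eps(2\Lambda-1+\beta).
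\end{equation}
If $\lambda=0$, then $\mu=0$. If $\lambda>0$, then $\eps'=\lambda\Lambda'$, and \eqref{bL} gives
\begin{equation}\label{mu}
\mu\ge\lambda\Lambda\Big(\lambda+\frac\beta2\Big)-\lambda^2\Big(\lambda+\frac\beta2\Big)=\frac\lambda2\Big(\lambda+\frac\beta2\Big)\ge\frac{\lambda^2}2.
\end{equation}

The next inequality explains these choices. The equation for $\beta$ makes its two sides tangent at $y=0$, and the term $\eps y_+^2$ keeps it true for large $y$.

\begin{lemma}\label{lem:elem}
Let $0<\tau\le\tau_*$ and $y\ge-1$, and put
\[
K=1-\Lambda y+2qy_+-\Lambda qy_+^2,\qquad\zeta_1=1+\frac{qy_+^2}{1+y_+}.
\]
Then for every $\zeta\in[1,\zeta_1]$,
\begin{equation}\label{elem}
\sqrt Y\,\zeta\,e^{K/\zeta-1}\le P,
\end{equation}
with strict inequality if $y\ne0$. In particular, $\partial_\tau\Xi>0$ wherever $\Xi\ge0$.
\end{lemma}

\begin{proof}
If $-1\le y\le0$, then $\zeta=1$, $Y=1+y$, and the left-hand side is $f(y)=\sqrt{1+y}\,e^{-\Lambda y}$. For $-1<y\le0$ we have $0<\Lambda Y\le1$, so
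\[
\frac{f''}{f}=\frac{(\Lambda Y)^2-\Lambda Y-\frac14}{Y^2}<0.
\]
Thus, for $y<0$, $f$ lies strictly below its tangent line at $0$, which is $P$.

Now let $y>0$. By \eqref{ranges}, $K\le1$, so $\log\zeta+K/\zeta$ is nondecreasing for $\zeta\ge1$. From $(\zeta_1-1)(1+y)=qy^2$ we get
\[
K=\big(1+(2q-\Lambda)y\big)\zeta_1-(\zeta_1-1)(1+\Lambda+2qy).
\]
Moreover $\zeta_1\le1+qy\le1+\Lambda+2qy$. Hence
\[
\log\zeta+\frac K\zeta-1\le\log\zeta_1+(2q-\Lambda)y-(\zeta_1-1)\le(2q-\Lambda)y,
\]
and it suffices to prove $\sqrt Ye^{(2q-\Lambda)y}<P$. If $\Lambda\le\frac12$, then $\eps=q=\mu=0$ and
\[
\sqrt{1+y}\,e^{-\Lambda y}<(1+y)^{\frac12-\Lambda}\le1+\big(\tfrac12-\Lambda\big)y=P.
\]
If $\Lambda>\frac12$, we use $Y<e^y$, \eqref{ranges} and \eqref{mu} to obtain
\[
\sqrt Ye^{(2q-\Lambda)y}<e^{-(\lambda-2q)y}\le1-(\lambda-2q)y+\tfrac12(\lambda-2q)^2y^2\le P.
\]
Finally, $P=1$ at $y=0$, and $P>0$ for the other $y\ge-1$ by the strict inequality.
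\end{proof}

For $0<\tau<\tau_*$, let $\psi$ solve
\[
\psi''=\partial_h\Xi(\psi,\tau),\qquad\psi(0)=(1+b)\tau,\qquad\psi'(0)=0,
\]
and put $\Psi_\tau(x)=\psi(|x|)$. The solution is global, since $\partial_h\Xi=-(1+2\eps y_+)/b$ is Lipschitz in $h$.

\begin{lemma}\label{lem:Psi}
Let $0<\tau<\tau_*$ and $r=\sqrt{2\tau}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Psi_\tau\in C^2(\R^n)$, $\frac12|\nabla\Psi_\tau|^2=\Xi(\Psi_\tau,\tau)$, and $\Psi_\tau\ge\tau$ on $B_{br}$.
\item At a point where $\Psi_\tau=h$, the matrix $-D^2\Psi_\tau$ has the eigenvalue $\kappa=(1+2\eps y_+)/b$ in the radial direction and an eigenvalue $1/\tilde b$ in all orthogonal directions, where
\[
1\le\frac b{\tilde b}\le1+\frac{\eps y_+^2}{1+y_+}.
\]
In particular $\Psi_\tau$ is uniformly concave, and $\nabla\Psi_\tau$ is a $C^1$ diffeomorphism of $\R^n$.
\item $\displaystyle\sigma_\tau:=\max_{\{\Psi_\tau\ge0\}}\Phi'(\Psi_\tau)|\nabla\Psi_\tau|<\phi'(\varrho)$.
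\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le\ell\le br$ we have $\psi(\ell)=(1+b)\tau-\ell^2/(2b)$, and $\psi(br)=\tau$. The quantity $\frac12\psi'^2-\Xi(\psi,\tau)$ is constant and vanishes at $\ell=0$. This proves (i), and also (ii) for $y\le0$, where $\tilde b=b$.

Let $p=-\psi'$, so that $p'=\kappa$ and $1/\tilde b=p/\ell$. Since $\kappa$ is nondecreasing in $\ell$ and at least $1/b$, we have $1/b\le p/\ell\le\kappa$. Thus $(\ell p)'\ge2p=-2\psi'$. For $\ell>br$, integration gives
\[
\ell p\ge br^2+2(\tau-\psi)=2b\tau(1+y).
\]
As $p^2=2\tau Y$, we obtain $b/\tilde b=bp^2/(\ell p)\le Y/(1+y)$. This completes (ii).

For (iii), let $0\le h\le(1+b)\tau$. Then $\Xi(h,\tau)\ge0$, so $\Xi(h,\tau)<\Xi(h,\tau_*)$ by Lemma \ref{lem:elem}. At $\tau_*$ we have $\Lambda=1$, that is, $y=2\gamma(\tau_*)(\tau_*-h)$. Since $Y\le e^y$, and since $\log\Phi'$ is concave by Lemma \ref{lem:gamma},
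\[
\Xi(h,\tau_*)\le\tau_*e^{2\gamma(\tau_*)(\tau_*-h)},\qquad\Phi'(h)\le\Phi'(\tau_*)e^{\gamma(\tau_*)(h-\tau_*)}.
\]
Therefore $2\Xi(h,\tau)\Phi'(h)^2<2\tau_*\Phi'(\tau_*)^2=\phi'(\varrho)^2$.
\end{proof}

\subsection{The isoperimetric inequality}\label{sec2.2}

The following lemma applies Talenti's argument \cite{Tal76} to an additive analogue of the envelope in \cite{LWY26}. We prove it in Appendix \ref{app}.

\begin{lemma}\label{lem:env}
Assume \eqref{H1}. Let $u\in C^2(\Omega)\cap C^1(\overline\Omega)$ satisfy $\Delta u\le u$ in $\Omega$, $\min u=1$, and $\partial_\nu u>\sigma$ on $S$ for a constant $\sigma>0$. Define
\[
w(z)=\min_{x\in\overline\Omega}\big(u(x)+\sigma|x-z|\big),\qquad z\in\R^n.
\]
Then $|\{w<\phi(r)\}|\ge|B_r|$ for every $r>0$.
\end{lemma}

The sets $\{w<\phi(r)\}$ need not lie in $\Omega$, so the lemma does not by itself bound $|\Omega|$. The next theorem does, and is the main step of the paper.

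\begin{theorem}\label{thm:core}
Assume \eqref{H1}, and let $\varrho>0$. Suppose that $u\in C^2(\Omega)\cap C^1(\overline\Omega)$ satisfies
\[
\Delta u\le u\ \text{ in }\Omega,\qquad\min_{\overline\Omega}u=1,\qquad\partial_\nu u\ge\phi'(\varrho)\ \text{ on }S.
\]
Then
\begin{equation}\label{core}
\big|\{x\in\Omega:\ |\nabla u(x)|<\phi'(\varrho)\}\big|\ge|B_\varrho|.
\end{equation}
If $|\Omega|=|B_\varrho|$, then $\Omega$ is a ball.
\end{theorem}

\begin{proof}
We use the objects of subsection \ref{sec2.1} for this $\varrho$. Write $u=\Phi(\eta)$ with $\eta\ge0$, and put $\xi=\frac12|\nabla\eta|^2$. For the radial solution, $\eta=\xi=|x|^2/2$. By \eqref{Phi}, the inequality $\Delta u\le u$ becomes
\begin{equation}\label{eta}
\Delta\eta\le n+2\gamma(\eta)(\eta-\xi).
\end{equation}

\medskip\noindent\emph{Step 1: a lower bound for area.}
For $0<\tau<\tau_*$ and $r=\sqrt{2\tau}$, consider the bounded open set
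\[
E_\tau=\Big\{z\in\R^n:\ \min_{x\in\overline\Omega}\big(\eta(x)-\Psi_\tau(x-z)\big)<0\Big\}.
\]
Let $w$ be the function of Lemma \ref{lem:env} with $\sigma=\sigma_\tau$, which is admissible by Lemma \ref{lem:Psi}(iii). We claim that
\begin{equation}\label{incl}
\{w<\phi(r)\}+B_{br}\subset E_\tau.
\end{equation}
Let $w(z')<\phi(r)=\Phi(\tau)$ and $|z-z'|<br$, and let $x$ attain the minimum in $w(z')$. The function $\chi=\Phi((\Psi_\tau)_+)$ is $\sigma_\tau$-Lipschitz on $\R^n$, and $\chi(z'-z)\ge\Phi(\tau)$. Hence
\[
\chi(x-z)\ge\Phi(\tau)-\sigma_\tau|x-z'|>u(x)\ge1.
\]
It follows that $\Psi_\tau(x-z)>\eta(x)$, which proves \eqref{incl}. Lemma \ref{lem:env} and the Brunn--Minkowski inequality now give $|E_\tau|\ge|B_{(1+b)r}|$. By the isoperimetric inequality,
\begin{equation}\label{area}
\Hn(\partial E_\tau)\ge n|B_1|(1+b)^{n-1}r^{n-1}.
\end{equation}

\medskip\noindent\emph{Step 2: the contact points.}
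Since $\partial_\tau\Xi>0$ wherever $\Xi\ge0$, the function $\Xi(h,\cdot)$ takes each nonnegative value at most once. Thus, for each $x\in\Omega$, the equation
\begin{equation}\label{time}
\xi(x)=\Xi(\eta(x),\tau)
\end{equation}
has at most one solution $\tau=\theta(x)$ in $(0,\tau_*)$. By the implicit function theorem, the set $\mathcal O\subset\Omega$ on which a solution exists is open, and $\theta\in C^1(\mathcal O)$. For each $\tau$ define the $C^1$ map
\[
Z_\tau:\Omega\to\R^n,\qquad Z_\tau(x)=x-(\nabla\Psi_\tau)^{-1}(\nabla\eta(x)).
\]

Let $x\in\mathcal O$, $\tau=\theta(x)$ and $z=Z_\tau(x)$. Then $\nabla\Psi_\tau(x-z)=\nabla\eta(x)$. By \eqref{time}, Lemma \ref{lem:Psi}(i) and the strict monotonicity of $\Xi$ in $h$, also $\Psi_\tau(x-z)=\eta(x)$. Lemma \ref{lem:Psi}(iii) then shows that
\begin{equation}\label{small}
|\nabla u|<\phi'(\varrho)\quad\text{in }\mathcal O.
\end{equation}
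From now on, at a point $x\in\mathcal O$, all quantities of subsection \ref{sec2.1} are evaluated at $h=\eta(x)$ and $\tau=\theta(x)$. Put
\[
A=-D^2\Psi_\tau(x-z),\qquad M=A+D^2\eta(x),\qquad\mathcal C=\{x\in\mathcal O:\ M\ge0\}.
\]
The matrix $M$ depends continuously on $x$, so $\mathcal C$ is a Borel set. We claim that
\begin{equation}\label{cover}
\partial E_\tau\subset Z_\tau\big(\mathcal C\cap\{\theta=\tau\}\big)\qquad\text{for }0<\tau<\tau_*.
\end{equation}
If $z\in\partial E_\tau$, the function $\eta-\Psi_\tau(\cdot-z)$ has minimum zero, attained at some $x\in\overline\Omega$. If $x\in S$, then $\partial_\nu\eta(x)\le|\nabla\Psi_\tau(x-z)|$. This gives $\partial_\nu u(x)\le\sigma_\tau<\phi'(\varrho)$, a contradiction. So $x\in\Omega$, the values and gradients of the two functions agree at $x$, and their Hessians are ordered. In other words $\theta(x)=\tau$, $z=Z_\tau(x)$ and $M\ge0$.

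\medskip\noindent\emph{Step 3: the coarea formula.}
At $x\in\mathcal O$ we have $A\nabla\eta=\kappa\nabla\eta$, $\det A=\kappa\tilde b^{1-n}$ and $\partial_h\Xi=-\kappa$. Differentiating \eqref{time}, and differentiating $Z_\tau$ with $\tau$ held fixed, we obtain
\[
\nabla\theta=\frac{M\nabla\eta}{\partial_\tau\Xi},\qquad DZ_\tau=A^{-1}M.
\]
Where $\nabla\theta\ne0$, the level set $\{\theta=\tau\}$ is a $C^1$ hypersurface. The tangential Jacobian of $Z_\tau$ on it is $J=|\cof(DZ_\tau)\nabla\theta|/|\nabla\theta|$. Since $\cof(A^{-1}M)=(\det A)^{-1}A\cof M$ and $(\cof M)M=(\det M)\,\mathrm{Id}$, on $\mathcal C$ we have
\begin{equation}\label{J}
J\,|\nabla\theta|=\frac{\det M}{\det A}\,\frac{|A\nabla\eta|}{\partial_\tau\Xi}=\frac{\tilde b^{\,n-1}|\nabla\eta|\det M}{\partial_\tau\Xi}.
\end{equation}
By the coarea formula, the set $\{\theta=\tau,\ \nabla\theta=0\}$ is $\Hn$-null for almost every $\tau$, and then so is its image under $Z_\tau$. For such $\tau$, the area formula, \eqref{area} and \eqref{cover} yield
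\[
n|B_1|r^{n-2}\le\int_{\mathcal C\cap\{\theta=\tau\}}\frac{J}{r(1+b)^{n-1}}\,d\Hn.
\]
We integrate over $\tau\in(0,\tau_*)$, noting that $d\tau=r\,dr$, and use the coarea formula again. Since $|\nabla\eta|=r\sqrt Y$ and $\partial_\tau\Xi=P/\beta$, \eqref{J} gives
\begin{equation}\label{D}
|B_\varrho|\le\int_{\mathcal C}\mathcal D\,dx,\qquad\mathcal D:=\frac{\beta\sqrt Y\,\tilde b^{\,n-1}\det M}{(1+b)^{n-1}P}.
\end{equation}

\medskip\noindent\emph{Step 4: $\mathcal D\le1$ on $\mathcal C$.}
By \eqref{Xi} and \eqref{time},
\[
\xi-\eta=\tau\big((1+b)y+\eps y_+^2\big),
\]
which has the sign of $\tau-\eta$. Since $\gamma$ is decreasing, it follows that $\gamma(\eta)(\eta-\xi)\le\gamma(\tau)(\eta-\xi)$. Using $\Gamma\beta=\Lambda(1-\beta)$ and $(1-\beta)(1+b)=1$, we find
\[
\beta\big(1+\kappa+2\gamma(\eta)(\eta-\xi)\big)\le1+2qy_+-\Gamma\beta\big((1+b)y+\eps y_+^2\big)=K.
\]
Put $\tilde\beta=\tilde b/(1+\tilde b)$. By \eqref{eta},
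\[
\tr M\le\kappa+\frac{n-1}{\tilde b}+n+2\gamma(\eta)(\eta-\xi)\le\frac{n-1}{\tilde\beta}+\frac K\beta.
\]
Lemma \ref{lem:Psi}(ii) shows that $\zeta:=\beta/\tilde\beta=\beta+(1-\beta)b/\tilde b$ lies in $[1,\zeta_1]$. We apply the inequality $t\le e^{t-1}$ to the nonnegative eigenvalues of $\tilde\beta M$ and get
\[
\tilde\beta^{\,n}\det M\le e^{\tilde\beta\tr M-n}\le e^{K/\zeta-1}.
\]
Since $\tilde b\le b$, Lemma \ref{lem:elem} now gives
\[
\mathcal D\le\Big(\frac{1+\tilde b}{1+b}\Big)^{n-1}\frac{\sqrt Y\,\zeta\,e^{K/\zeta-1}}{P}\le1,
\]
and $\mathcal D<1$ where $y\ne0$. Together with \eqref{D} and \eqref{small}, this proves \eqref{core}.

\medskip\noindent\emph{Step 5: the case of equality.}
Suppose $|\Omega|=|B_\varrho|$. Then $\mathcal C$ has full measure in $\Omega$ and $y=0$ almost everywhere. Hence $|\nabla\eta|^2=2\eta$ almost everywhere, and by continuity on all of $\overline\Omega$. In particular $\sqrt{2\eta}$ is $1$-Lipschitz along segments in $\overline\Omega$. On $S$ we have
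\[
\phi'(\varrho)\le|\nabla u|=\Phi'(\eta)\sqrt{2\eta}=\phi'\big(\sqrt{2\eta}\big),
\]
so $\sqrt{2\eta}\ge\varrho$ there. Let $\eta(x_0)=0$. Following the segment from $x_0$ to a nearest point of $S$, we see that $B_\varrho(x_0)\subset\Omega$. As $\Omega$ is open and has the same volume as this ball, $\Omega=B_\varrho(x_0)$.
\end{proof}

We can now prove the inequality announced in the introduction.

\begin{theorem}\label{thm:main}
Assume \eqref{H1}, and let $d,k>0$. Then
\[
m(\Omega)\ \ge\ m(B_R)=\frac{1}{\sqrt{dk}\;\phi'\big(R\sqrt{k/d}\,\big)},
\]
with equality if and only if $\Omega$ is a ball.
\end{theorem}

\begin{proof}
Replacing $W_\Omega(x)$ by $\sqrt{dk}\,W_\Omega(\sqrt{d/k}\,x)$, we may assume $d=k=1$. Define $\varrho$ by $\phi'(\varrho)=1/m(\Omega)$. Theorem \ref{thm:core}, applied to $u=W_\Omega/m(\Omega)$, gives $\varrho\le R$, with equality only if $\Omega$ is a ball. The claim follows from \eqref{mball}, since $\phi'$ is strictly increasing.
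\end{proof}

\begin{remark}
Integrating \eqref{W} gives $|S|/|\Omega|\ge k\,m(\Omega)$, while $k\,m(B_R)\to n/R$ as $k\to0$. So Theorem \ref{thm:main} implies the isoperimetric inequality, which was also used in its proof.

For the probabilistic form, let $X$ be reflected Brownian motion in $\overline\Omega$ with generator $d\Delta$, and normalize its boundary local time $L$ so that the reflection term is $-\nu(X_t)\,dL_t$. It\^o's formula gives $d\,W_\Omega(x)=\mathbb E_x\int_0^\infty e^{-kt}\,dL_t$. If $\mathbf e$ is an independent exponential time of any rate $k$, the theorem therefore reads
\[
\mathbb E^\Omega_x[L_{\mathbf e}]\ge\mathbb E^{B_R}_0[L_{\mathbf e}]\qquad\text{for all }x\in\overline\Omega.
\]
\end{remark}

The ball thus minimizes both the minimum and the mean of $W_\Omega$. It does not always minimize the maximum, so Theorem \ref{thm:main} is not part of a pointwise comparison of rearrangements. As in \cite{FK15}, the competitor is a shell.

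\begin{proposition}\label{prop:shell}
Let $d=k=1$, $R_1=2^{1/n}R$ and $\Omega=\{R<|x|<R_1\}$, so that $|\Omega|=|B_R|$. For all large $R$, $\max W_\Omega<\max W_{B_R}$.
\end{proposition}

\begin{proof}
The asymptotics of modified Bessel functions give
\[
\frac{\phi(r)}{\phi'(r)}=1+\frac{n-1}{2r}+O(r^{-2}),
\]
and show that $\phi(R)/\phi'(R_1)$ and $\phi'(R)/\phi'(R_1)$ are exponentially small in $R$. Let
\[
f(r)=(1+R^{-2})\Big(\frac{\phi(r)}{\phi'(R_1)}+e^{R-r}\Big).
\]
The function $f(|x|)$ satisfies $\Delta f\le f$ in $\Omega$, and $\partial_\nu f\ge1$ on both boundary spheres when $R$ is large. Hence $W_\Omega\le f(|x|)$. Since $f$ is convex, its maximum over $[R,R_1]$ is attained at an endpoint, and
\[
\max W_\Omega\le1+\frac{n-1}{2R_1}+O(R^{-2})<\frac{\phi(R)}{\phi'(R)}=\max W_{B_R}.\qedhere
\]
\end{proof}

\section{The critical injection rate of the drug}\label{sec3}

\subsection{Exposure under an arbitrary schedule}

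The first consequence concerns the time-averaged concentration. It allows pulsed schedules and any behavior of the switch.

\begin{corollary}\label{cor:auc}
Assume \eqref{H1}--\eqref{H3}. For a solution of \eqref{sys}--\eqref{bc}, let
\[
\bar v(t)=\essinf_{S}\frac1t\int_0^tvH(N-a_0)\,dt',\qquad\bar U(x,t)=\frac1t\int_0^tU(x,t')\,dt'.
\]
Then, for every $t>0$ and almost every $x\in\Omega$,
\[
\bar U(x,t)\ge\frac{\bar v(t)}{\sqrt{dk}\;\phi'\big(R\sqrt{k/d}\,\big)}-\frac{\|U\|_{L^\infty}}{kt}.
\]
\end{corollary}

\begin{proof}
Averaging the equation for $U$ in time gives, in the weak sense,
\[
-d\Delta\bar U+k\bar U=\frac{U_0-U(\cdot,t)}{t}\ge-\frac{\|U\|_{L^\infty}}t\ \text{ in }\Omega,\qquad d\,\partial_\nu\bar U\ge\bar v(t)\ \text{ on }S.
\]
By the comparison principle, $\bar U+\|U\|_{L^\infty}/(kt)\ge\bar v(t)W_\Omega$. Now apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Elimination and persistence of the tumor}

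For constant infusion we add one hypothesis.

\begin{enumerate}[label=(\textbf{H\arabic*}),ref=\textbf{H\arabic*},start=4]
\item\label{H4} The rate $v$ is a positive constant, $\essinf N_0>0$, and
\[
a_2>r_2,\qquad r_1\big(1-b_1(a_0+\delta)\big)>a_3+\frac{c_4}{b_2}.
\]
\end{enumerate}

The first inequality says that a high concentration of the drug kills tumor cells faster than they divide. The second says that the normal cells withstand both the drug and the tumor, and it will keep the switch open at large times. Let
\[
U_c=\log\frac{a_2}{a_2-r_2},\qquad v_c(\Omega)=\frac{U_c}{m(\Omega)},\qquad v_*=U_c\sqrt{dk}\;\phi'\big(R\sqrt{k/d}\,\big).
\]
Thus $a_2(1-e^{-U_c})=r_2$, and $v_*$ depends on the tissue only through its volume.

\begin{theorem}\label{thm:dose}
Assume \eqref{H1}--\eqref{H4}, and let $(N,T,I,U)$ be a solution of \eqref{sys}--\eqref{bc}.
\begin{enumerate}[label=\textup{(\roman*)}]
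\item If $v>v_c(\Omega)$, then $\|T(t)\|_{L^\infty(\Omega)}$ decays exponentially.
\item If $v<v_c(\Omega)$, there is $\epsilon_0>0$, independent of $d_2,c_2,c_3$ and of the initial data, with the following property. If $d_2$ is constant, $d_2,c_2,c_3\le\epsilon_0$ and $T_0\not\equiv0$, then $\liminf_{t\to\infty}\int_\Omega T\,dx>0$.
\item $v_c(\Omega)\le v_*$, with equality if and only if $\Omega$ is a ball.
\end{enumerate}
Consequently, every $v>v_*$ eliminates the tumor in all tissues of volume $|B_R|$, for all motilities and all $c_2,c_3$, and $v_*$ is the least number with this property. The rate $v=v_*$ suffices in every such tissue that is not a ball.
\end{theorem}

\begin{proof}
Part (iii) is Theorem \ref{thm:main}, and the final assertions follow from (i)--(iii). To prove (i) and (ii), we regard the motilities along the given solution as measurable coefficients of linear operators, so that the usual comparison principle applies.

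Comparison with spatially constant functions gives $T\le\overline T(t)$ and $N\ge\underline N(t)$, where
\[
\overline T'=r_2\overline T(1-b_2\overline T),\qquad\underline N'=\underline N\big(r_1(1-b_1\underline N)-c_4\overline T-a_3\big),
\]
with $\overline T(0)=1+\|T_0\|_{L^\infty}$ and $\underline N(0)=\essinf N_0$. As $t\to\infty$, we have $\overline T\to1/b_2$, and by \eqref{H4},
\[
\underline N(t)\to\frac1{b_1}\Big(1-\frac{a_3+c_4/b_2}{r_1}\Big)>a_0+\delta.
\]
So $H(N-a_0)=1$ on $S$ from some time on. From then on, $U-vW_\Omega$ solves the drug equation with zero flux. Hence
\begin{equation}\label{conv}
\|U(t)-vW_\Omega\|_{L^\infty(\Omega)}\le Ce^{-kt}.
\end{equation}

If $v>v_c(\Omega)$, then $\min vW_\Omega>U_c$. By \eqref{conv} there is $\epsilon>0$ such that $r_2-a_2(1-e^{-U})\le-\epsilon$ in $\Omega$ for large $t$. Thus $T_t-\nabla\cdot(d_2\nabla T)\le-\epsilon T$, which gives (i).

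If $v<v_c(\Omega)$, there are $\epsilon>0$ and a ball $B'\Subset\Omega$ on which $r_2-a_2(1-e^{-vW_\Omega})\ge4\epsilon$. Comparison with spatially constant functions also gives
\[
\limsup_{t\to\infty}\|N(t)\|_{L^\infty}\le\frac1{b_1},\qquad\limsup_{t\to\infty}\|I(t)\|_{L^\infty}\le I_*,
\]
where $I_*$ is the positive root of $r_3I(1-b_3I)+\rho I+\|s\|_{L^\infty}=0$. Let $\lambda_1$ and $\varphi_1>0$ be the first Dirichlet eigenvalue and eigenfunction of $-\Delta$ in $B'$. Choose $\epsilon_0$ so that
\[
\epsilon_0(I_*+1/b_1)\le\epsilon,\qquad\epsilon_0\lambda_1\le\epsilon.
\]
Under the assumptions of (ii), \eqref{conv} provides $t_1>0$ such that
\[
T_t-d_2\Delta T\ge T(2\epsilon-r_2b_2T)\quad\text{in }B'\times(t_1,\infty).
\]
By the strong maximum principle, $T(\cdot,t_1)$ has a positive lower bound on $B'$. Take $c>0$ so small that $c\varphi_1\le T(\cdot,t_1)$ and $r_2b_2c\varphi_1\le\epsilon$. Then $c\varphi_1$ is a stationary subsolution that vanishes on $\partial B'$. Therefore $T\ge c\varphi_1$ in $B'$ for all $t\ge t_1$, which proves (ii).
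\end{proof}

In three dimensions the critical rate is elementary:
\[
v_*=\sqrt{dk}\;\frac{\mathsf R\cosh\mathsf R-\sinh\mathsf R}{\mathsf R^2}\,\log\frac{a_2}{a_2-r_2},\qquad\mathsf R=\sqrt{\frac kd}\,\Big(\frac{3|\Omega|}{4\pi}\Big)^{1/3}.
\]

\section{Conclusion}\label{sec4}

For a drug with constant diffusivity and linear clearance, injected uniformly through the surface, the ball has the lowest minimal steady concentration among all $C^2$ tissues of its volume. Under \eqref{H4}, a rate computed from the volume and the parameters $d,k,a_2,r_2$ is therefore sufficient for every shape. It cannot be lowered without further information on the shape or on the cells.

The inequality concerns the steady profile and, through Corollary \ref{cor:auc}, time averages. We have not proved that the ball has the lowest minimal concentration at each fixed time, which would matter for a treatment of fixed duration. We also leave open which shape is hardest to treat when the safety switch keeps interrupting the injection.

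\appendix
\section{Proof of Lemma \ref{lem:env}}\label{app}

The function $w$ is Lipschitz, has minimum $1$, and tends to infinity at infinity. We first show that
\begin{equation}\label{super}
\Delta w\le w\quad\text{in }\mathcal D'(\R^n).
\end{equation}
Since $\partial_\nu u>\sigma$, moving a point of $S$ inward decreases $u(x)+\sigma|x-z|$. So all minimizers lie in $\Omega$. Fix $z_0$. The minimizers belonging to points $z\in\overline{B_1(z_0)}$ form a compact set $F\subset\Omega$. Choose $0<\epsilon<1$ with $2\epsilon<\operatorname{dist}(F,S)$. For $z\in B_\epsilon(z_0)$,
\[
w(z)=\inf\big\{u(z+a)+\sigma|a|:\ a\in F-B_\epsilon(z_0)\big\}.
\]
Each function $f$ in this infimum is $C^2$ on $B_\epsilon(z_0)$ and satisfies $\Delta f\le f$ there. The infimum may be taken over a countable dense set of $a$. Finite minima of supersolutions are supersolutions, by Kato's inequality, and so are their bounded decreasing limits. This proves \eqref{super}.

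Let $w^\sharp(r)=\inf\{t:\ |\{w<t\}|>|B_r|\}$. This function is nondecreasing, $w^\sharp(0+)=1$, and $w^\sharp(|z|)$ is equimeasurable with $w$. Let $0<r'<r''$, and suppose that $t'=w^\sharp(r')$ is less than $t''=w^\sharp(r'')$. The set $G=\{t'<w<t''\}$ has measure at most $|B_{r''}|-|B_{r'}|$. Testing \eqref{super} with the compactly supported Lipschitz function $\min\{(t''-w)_+,\,t''-t'\}$ gives
\[
\int_G|\nabla w|^2\,dz\le(t''-t')\int_{\{w<t''\}}w\,dz\le(t''-t')\int_{B_{r''}}w^\sharp(|z|)\,dz.
\]
For $t>t'$ the set $\{w<t\}$ has measure at least $|B_{r'}|$. The coarea formula and the isoperimetric inequality therefore give
\[
\int_G|\nabla w|\,dz\ge(t''-t')|\partial B_{r'}|.
\]
By the Cauchy--Schwarz inequality,
\[
\big(w^\sharp(r'')-w^\sharp(r')\big)|\partial B_{r'}|^2\le\big(|B_{r''}|-|B_{r'}|\big)\int_{B_{r''}}w^\sharp(|z|)\,dz,
\]
and this also holds when $t'=t''$. Hence $w^\sharp$ is locally Lipschitz on $(0,\infty)$. Letting $r''\downarrow r'$ and integrating, we obtain
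\[
w^\sharp(r)\le1+\int_0^r t^{1-n}\int_0^t w^\sharp(\ell)\,\ell^{n-1}\,d\ell\,dt.
\]
The function $\phi$ satisfies this relation with equality. So $g=(w^\sharp-\phi)_+$ satisfies $g(r)\le r\int_0^rg$, and Gronwall's lemma gives $w^\sharp\le\phi$. Finally, for $r'<r$ we have $w^\sharp(r')<\phi(r)$, and hence $|\{w<\phi(r)\}|>|B_{r'}|$. Letting $r'\uparrow r$ completes the proof. \qed

\begin{thebibliography}{MTY24}

\bibitem[ANT23]{ANT23}
A.~Alvino, C.~Nitsch, and C.~Trombetti.
\newblock A Talenti comparison result for solutions to elliptic problems with Robin boundary conditions.
\newblock {\em Comm. Pure Appl. Math.}, 76(3):585--603, 2023.

\bibitem[ASR17]{ASR17}
F.~Ansarizadeh, M.~Singh, and D.~Richards.
\newblock Modelling of tumor cells regression in response to chemotherapeutic treatment.
\newblock {\em Appl. Math. Model.}, 48:96--112, 2017.

\bibitem[BSS84]{BSS84}
C.~Bandle, R.~P. Sperb, and I.~Stakgold.
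\newblock Diffusion and reaction with monotone kinetics.
\newblock {\em Nonlinear Anal.}, 8(4):321--333, 1984.

\bibitem[BW15]{BW15}
C.~Bandle and A.~Wagner.
\newblock Isoperimetric inequalities for the principal eigenvalue of a membrane and the energy of problems with Robin boundary conditions.
\newblock {\em J. Convex Anal.}, 22(3):627--640, 2015.

\bibitem[Cab08]{Cab08}
X.~Cabr\'e.
\newblock Elliptic PDE's in probability and geometry: symmetry and regularity of solutions.
\newblock {\em Discrete Contin. Dyn. Syst.}, 20(3):425--457, 2008.

\bibitem[CNT25]{CNT25}
A.~Celentano, C.~Nitsch, and C.~Trombetti.
\newblock A Talenti comparison result for a class of Neumann boundary value problems.
\newblock {\em Nonlinear Anal.}, 261:113864, 2025.

\bibitem[DPR03]{DR03}
L.~G. De~Pillis and A.~Radunskaya.
\newblock The dynamics of an optimally controlled tumor model: a case study.
\newblock {\em Math. Comput. Modelling}, 37(11):1221--1244, 2003.

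\bibitem[FK15]{FK15}
P.~Freitas and D.~Krej\v ci\v r\'ik.
\newblock The first Robin eigenvalue with negative boundary parameter.
\newblock {\em Adv. Math.}, 280:322--339, 2015.

\bibitem[LWY26]{LWY26}
Q.~Li, X.~Wang, and H.~Yang.
\newblock Pointwise and $L^1$ Talenti comparisons for Robin problems in higher dimensions.
\newblock {\em arXiv:2612.17826}, 2026.

\bibitem[MTY24]{MTY24}
J.~Morgan, B.~Q. Tang, and H.-M. Yin.
\newblock Existence, stability and optimal drug dosage for a reaction-diffusion system arising in a cancer treatment.
\newblock {\em arXiv:2408.02227}, 2024.

\bibitem[Tal76]{Tal76}
G.~Talenti.
\newblock Elliptic equations and rearrangements.
\newblock {\em Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 3(4):697--718, 1976.

\bibitem[TW26]{TW26}
W.~Tang and K.~Wang.
\newblock Talenti comparison for the Robin problem in high dimensions.
\newblock {\em arXiv:2612.20923}, 2026.

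\bibitem[Yin22]{Yin22}
H.-M. Yin.
\newblock On a mathematical model arising from an optimal chemotherapeutic drug treatment for tumor cells.
\newblock {\em arXiv:2212.05146}, 2022.

\end{thebibliography}
\end{document}
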